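\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Pivotal shape tests without convexity]{\textbf{PIVOTAL AND UNIFORMLY VALID TESTS OF SHAPE RESTRICTIONS WITHOUT CONVEXITY}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{U-shape, S-shape, quasi-convexity, log-concavity, unknown switch points, tangent cone, uniform size control, Bahadur efficiency.}

\begin{abstract}
For any closed restriction on the integral of a regression function, we construct a randomized $p$-value that is asymptotically valid uniformly over the null and is root-$n$ consistent in the Cram\'er--von Mises distance. Its limit law is uniform at every null function where the restriction has a tangent cone, whether or not that cone is convex. We verify this condition for U-shape, S-shape and quasi-convexity with unknown and possibly unidentified switch points, for convex restrictions and, under range and Lipschitz bounds, for $r$-convexity and log-concavity. We assume a regression function of bounded variation, independent errors with bounded fourth moments and a design without large gaps. No smoothing parameter or tuning sequence is used. In the Gaussian limit model the $p$-value is valid in finite samples, and its Bahadur efficiency against all alternatives can be made arbitrarily close to one. We also show that the tangent cone condition cannot be dropped and that, for U- and S-shapes, pivotality cannot be made uniform without losing root-$n$ consistency.
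\end{abstract}

\maketitle

\section{\textbf{INTRODUCTION}}

A specification test for a smooth parametric model can usually do three things at once. It controls size uniformly, its statistic has the same limit law at every point of the null, and it detects departures of order $n^{-1/2}$. Matters are less clear when the null is a qualitative restriction. Komarova and Hidalgo \cite{KH} proposed to obtain the last two properties for a long list of shapes, by applying Khmaladze's transformation to the residuals of a constrained B-spline fit. Their list is notable for containing restrictions that are not convex sets, such as U-shape, S-shape and log-concavity. We ask whether all three properties can hold together in this generality, and we show that they can.

The model is
\begin{equation}\label{model}
y_i=m(x_i)+u_i,\qquad x_i\in[0,1],\quad i=1,\dots,n.
\end{equation}
Write $Am(x)=\int_0^x m(z)\,dz$, and let $\|\cdot\|$ be the norm of $\cH=L^2[0,1]$. A shape restriction is a nonempty closed set $\cC\subset\cH$, and the null hypothesis is
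\begin{equation}\label{null}
H_0:\quad Am\in\cC .
\end{equation}
Let $\cP_n$ be the class of distributions described in Section \ref{sec:method}. We seek a $p$-value $p_n$ with the following properties, for every $\alpha\in(0,1)$.

\begin{itemize}
\item[(V)] \emph{Uniform validity}: $\limsup_n\sup P(p_n\le\alpha)\le\alpha$, where the supremum is over the members of $\cP_n$ that satisfy $H_0$.
\item[(P)] \emph{Pivotality}: $P(p_n\le\alpha)\to\alpha$ along every sequence in $\cP_n$ whose regression function is fixed and satisfies $H_0$.
\item[(R)] \emph{Root-$n$ consistency}: if $b_n\to\infty$, then $P(p_n\le\alpha)\to1$ uniformly over the members of $\cP_n$ with $\dist(Am,\cC)\ge b_nn^{-1/2}$.
\end{itemize}

The difficulty is to have (V) together with (P). Jointly they require \emph{every} null function to be asymptotically least favourable among its neighbours. For minimum distance tests of a convex restriction, this local comparison follows from the triangle inequality. For U-shape that argument is not available, because adding a sharp valley to a constant function fixes the switch point and so takes freedom away from the fit.

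We need only one geometric condition, and only for (P).

\begin{definition}\label{def:tangent}
A set $\cK$ is the \emph{tangent cone} of $\cC$ at $\theta\in\cC$ if, for every sequence $a_n\to\infty$,
\begin{itemize}
\item[(i)] each point of $\cK$ is the norm limit of a sequence $z_n\in a_n(\cC-\theta)$;
\item[(ii)] each weakly convergent sequence $z_n\in a_n(\cC-\theta)$ has its limit in $\cK$.
\end{itemize}
\end{definition}

Such a set is automatically closed and satisfies $a\cK=\cK$ for $a>0$. It need not be convex.

\vskip 0.1in
\noindent\emph{\textbf{Condition C0}. The set $\cC$ has a tangent cone at each of its points.}
\vskip 0.1in

No rate of convergence and no uniformity in $\theta$ are required. In the examples, derivatives are taken in the sense of distributions.

\begin{example}[Convex restrictions]\label{ex:convex}
Let $\cC$ be any closed convex set. This covers symmetry about a known point and any collection of inequalities $\pm m^{(r)}\ge c_r$.
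\end{example}

\begin{example}[Unknown switch points]\label{ex:switch}
Fix orders $r_1,\dots,r_N\ge0$ and signs $d_1,\dots,d_N\in\{-1,1\}$. For $0=s_0\le s_1\le\dots\le s_N=1$ put
\[
\cC_s=\bigl\{F\in\cH:\ d_lF^{(r_l+1)}\ge0\text{ on }(s_{l-1},s_l),\ l=1,\dots,N\bigr\},\qquad \cC=\bigcup_s\cC_s .
\]
No conditions are imposed at the junctions. With $N=2$, the choice $r=(1,1)$, $d=(-1,1)$ gives U-shape, that is, quasi-convexity. The choice $r=(2,2)$, $d=(1,-1)$ gives S-shape, meaning convex and then concave. A given $m$ may be compatible with a continuum of switch points.
\end{example}

\begin{example}[Convexity after a transformation]\label{ex:transf}
Let $\Lambda$ be twice continuously differentiable on a compact interval $I$, with $\Lambda'\neq0$. Let $\mathcal G$ be a compact convex subset of the Sobolev space $H^1[0,1]$ whose members take values in $\Lambda(I)$, and put $\cC=\{Ag:\Lambda\circ g\in\mathcal G\}$.

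For instance, $\mathcal G$ may consist of all functions with values in $\Lambda(I)$ that obey a given Lipschitz bound and are convex after a fixed smooth change of variable. Concave may replace convex, and compactness follows from Helly's theorem. Taking for $\Lambda$ an exponential, a power or the logarithm gives $r$-convexity, power convexity, log-concavity, and convexity with respect to arithmetic, geometric and harmonic means, each subject to these range and Lipschitz bounds.
\end{example}

\begin{example}[Combinations]\label{ex:comb}
Let $\cC_1,\dots,\cC_L$ satisfy C0. The hypothesis that at least one of them holds corresponds to their union. The hypothesis that all of them hold can be written as $(Am,\dots,Am)\in\cC_1\times\dots\times\cC_L$. In that case we work in $\cH^L$, with $L$ identical copies of the estimator, and distances refer to the product.
\end{example}

\begin{proposition}\label{prop:C0}
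The sets in Examples \ref{ex:convex}--\ref{ex:comb} are closed and satisfy C0.
\end{proposition}

Our main result, Theorem \ref{th:reg}, gives one randomized $p$-value that satisfies (V) and (R) for every closed $\cC$, and (P) under C0. At small levels this costs arbitrarily little. In the Gaussian limit model, no valid test can improve the exponential rate of our $p$-value at any alternative by more than a factor that the user may set as close to one as desired (Theorem \ref{th:power}). There is a cost close to the null, where the local power function has zero slope. For U- and S-shapes every test with (V) and (P) pays that cost at the zero function (Theorem \ref{th:limits}).

\subsection{\textbf{LITERATURE REVIEW}}

The theorems of Komarova and Hidalgo \cite{KH} concern a fixed, three times differentiable $m$. They take the switch points as known or suitably estimated, and they do not address uniform size. The tests of D\"umbgen and Spokoiny \cite{DS} and of Baraud, Huet and Laurent \cite{BHL} are calibrated at a least favourable function.

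Less conservative valid tests are available under convexity. See Chetverikov \cite{Chet} for monotonicity, Fang and Santos \cite{FSa} for convex sets, and Fang and Seo \cite{FSe} for convex cones. The last authors point out that quasi-concavity and log-concavity fall outside their framework. For polyhedra in finite dimension, Al Mohamad et al.\ \cite{AM} and Cox and Shi \cite{CS} adapt to slack inequalities without tuning sequences.

Without convexity, the general methods known to us deliver only one of (V) and (P). Subsampling and the rescaled bootstrap of D\"umbgen \cite{Du} and Hong and Li \cite{HL} estimate the pointwise limit law, but such estimates can fail to control size; see Andrews and Guggenberger \cite{AG}. Maximizing over a confidence set, as in Berger and Boos \cite{BB}, restores validity and gives up exactness. Particular nonconvex hypotheses in finite dimension have been treated by special constructions. Berger \cite{Be} considers sign testing, van Garderen and van Giersbergen \cite{GG} and Miles and Chambaz \cite{MC} consider mediation, and Sturma, Drton and Leung \cite{SDL} use randomized U-statistics for polynomial constraints. We are not aware of an earlier test that has (V), (P) and (R) for U-shape with an unknown switch point, or for general sets with tangent cones.

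Several ingredients are borrowed. Comparing noise levels near a conical point is the idea of \cite{Du} and of Shimodaira \cite{Sh}. Exact calibration through a reversible move goes back to Besag and Clifford \cite{BC}, and the use of antisymmetric functions of an exchangeable pair to Stein \cite{St}. We split a Gaussian observation into independent copies as in Neufeld et al.\ \cite{Ne}. Our negative results use analyticity in the manner of Lehmann \cite{Le} and of Hirano and Porter \cite{HP}. What replaces convexity is the way the copies are recombined: the calibration error enters the rejection probability squared, and with a negative sign.

Section \ref{sec:method} gives the regularity conditions and the estimators. Section \ref{sec:transf} constructs the $p$-value and states its properties. Section \ref{sec:limits} contains the impossibility results, and Section \ref{sec:concl} concludes. Appendix A gives the proofs, using lemmas from Appendix B.

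\section{\textbf{METHODOLOGY AND REGULARITY CONDITIONS}}\label{sec:method}

The design and the error laws may change with $n$. Fix a constant $B\ge3$, which the test does not use.

\begin{description}
\item[\emph{Condition C1}] The points $x_1<\dots<x_n$ are nonrandom. With $x_0=0$, $x_{n+1}=1$ and $w_i=x_i-x_{i-1}$, we have $n^{1/2}\max_{i\le n+1}w_i\to0$ and $n\sum_iw_i^2=O(1)$.
\item[\emph{Condition C2}] The $u_i$ are independent, with $Eu_i=0$ and $Eu_i^4\le B$.
\item[\emph{Condition C3}] Both $\sup|m|$ and the total variation of $m$ are at most $B$.
\end{description}

For a design satisfying C1, we let $\cP_n$ be the class of all distributions of (\ref{model}) that satisfy C2 and C3. Heteroscedasticity is otherwise unrestricted. An ordered random sample from a density bounded away from zero satisfies C1 in probability, so random designs are handled by conditioning.

We estimate $Am$ by the weighted partial sums
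\begin{equation}\label{thetahat}
\widehat\theta_n(x)=\sum_{x_i\le x}w_iy_i .
\end{equation}
To estimate their variance, put
\begin{equation}\label{vhat}
\widetilde v_n(x)=n\sum_{1<i<n,\ x_i\le x}w_i^2(y_i-y_{i-1})(y_i-y_{i+1}),\qquad
\widehat v_n(x)=0\vee\sup_{z\le x}\widetilde v_n(z),
\end{equation}
and let $\widehat\Sigma_n$ be the covariance operator with kernel $\widehat v_n(x\wedge x')$.

The construction uses nothing else about the regression model. We therefore present it in an arbitrary separable Hilbert space $\cH$, for an estimator $\widehat\theta_n$ of a parameter $\theta_n$. All covariance operators have finite trace. We write $\Sigma_n\to\Sigma$ if the operators converge in norm and their traces converge.

\begin{description}
\item[\emph{Condition C4}] $n^{1/2}(\widehat\theta_n-\theta_n)$ converges in distribution to $N(0,\Sigma)$ in $\cH$, and $\widehat\Sigma_n\to\Sigma$ in probability.
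\end{description}

Lemma \ref{lem:reg} shows that C1--C3 imply C4 along subsequences.

\section{\textbf{THE TRANSFORMATION}}\label{sec:transf}

Choose an integer $k\ge3$ and a number $\rho\in(0,1)$. Both stay fixed as $n$ grows, and every choice is allowed. Put
\[
\beta=\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{1/2},\qquad \kappa=\frac{k-2}{k\beta^2}.
\]
For a covariance operator $\Sigma$ with trace $\tau$, and for $j\ge1$, put
\[
t_j=4^{-j-2},\qquad \alpha_j=k^2(2t_j)^{k-2},\qquad c_j=\beta^2\tau+\beta\{2\log(2/t_j)\}^{1/2}.
\]
Then $\alpha_1\le9/32$ and $\alpha_{j+1}\le\alpha_j/4$. Throughout, $Z,W,W_1,\dots,W_k$ are independent $N(0,\Sigma)$ variables.

\subsection{\textbf{A STATISTIC AND ITS RESCALED COPY}}

Let $|z|_\Sigma=\inf\{\|v\|:\Sigma^{1/2}v=z\}$ be the Cameron--Martin norm, with $\inf\emptyset=\infty$. This is the norm that governs likelihood ratios, but in infinite dimension it is infinite at the noise. We therefore use the finite substitute
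\begin{equation}\label{G}
G(z)=\inf_{v\in\cH}\bigl\{\|v\|+\|z-\Sigma^{1/2}v\|^2\bigr\}.
\end{equation}
For a point $y$ and a nonempty set $D$, define
\begin{equation}\label{T}
T=T(y,D)=\inf_{z\in D}G(y-z),\qquad T'=T\bigl(\rho y+(1-\rho^2)^{1/2}W,\ \rho D\bigr).
\end{equation}
Thus $T'$ is obtained by shrinking the data and the null set together, and then restoring the variance with fresh noise. If $y\sim N(\theta,\Sigma)$ and $D-\theta$ is a cone, the unknown $\theta$ cancels and $(T,T')$ is exchangeable.

Let $\chi(u)=(0\vee u)\wedge1$ and $\psi(u)=(-1\vee u)\wedge1$. Averaging over $W$ only, set
\begin{equation}\label{J}
J_j(y,D)=t_j+(1-t_j)\,E\bigl[\chi\bigl((T\vee T')-c_j\bigr)\,\psi(T-T')\bigr].
\end{equation}
Lemma \ref{lem:J} shows that $J_j$ takes values in $[0,1]$ and decreases in $j$. Regarded as a test, it rejects with probability exactly $t_j$ at the apex of a cone. At other null points this probability may exceed $t_j$, but it never exceeds $2t_j$.

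\subsection{\textbf{THE ALGORITHM}}

To remove the excess we use the polynomial
\[
q_j(a,b)=t_j^k+kt_j^{k-1}(a-t_j)+\binom k2(2t_j)^{k-2}(a-t_j)(b-t_j).
\]
The parabola $\pi\mapsto q_j(\pi,\pi)$ lies above $\pi^k$ on $[0,2t_j]$ and touches it at $t_j$. Put $\mu_j=(1-\alpha_j)/\{1-q_j(1,1)\}$. Given an observation $Y$, the $p$-value $p(Y,D,\Sigma)$ is obtained in three steps.

\begin{description}
\item[\emph{STEP 1}] With $\overline W=k^{-1}\sum_iW_i$, form
\[
Y_i=k^{-1/2}Y+W_i-\overline W,\qquad i=1,\dots,k.
\]
\item[\emph{STEP 2}] Draw independent $U_1,\dots,U_k$, uniform on $(0,1)$. Let $I_{ij}$ be the indicator of $\{U_i\le J_j(Y_i,k^{-1/2}D)\}$, and put
\begin{equation}\label{phi}
\varphi_j=\alpha_j+\mu_j\Bigl\{\prod_{i=1}^kI_{ij}-q_j(I_{1j},I_{2j})\Bigr\},\qquad j\ge1 .
\end{equation}
\item[\emph{STEP 3}] Set $\alpha_0=\varphi_0=1$. Draw $p$ from the distribution function that interpolates the points $(\alpha_j,\varphi_j)$, $j\ge0$, linearly.
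\end{description}

\begin{theorem}\label{th:exact}
Step 3 defines a distribution function almost surely. Let $D$ be any nonempty closed set, and let $Y\sim N(\theta,\Sigma)$ with $\theta\in D$. Then
\[
P\{p(Y,D,\Sigma)\le\alpha\}\le\alpha\qquad\text{for all }\alpha\in(0,1).
\]
Equality holds for all $\alpha$ whenever $D-\theta$ is a cone.
\end{theorem}

The feasible $p$-value is
\begin{equation}\label{pn}
p_n=p\bigl(n^{1/2}\widehat\theta_n,\ n^{1/2}\cC,\ \widehat\Sigma_n\bigr).
\end{equation}
It involves no estimate of a tangent cone or of a set of binding constraints.

\begin{theorem}\label{th:null}
Let $\cC$ be any nonempty closed set, and assume C4.
\begin{itemize}
\item[(a)] If $\theta_n\in\cC$ for all $n$, then $\limsup_nP(p_n\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.
\item[(b)] If $\cC$ has tangent cone $\cK$ at $\theta$ and $n^{1/2}(\theta_n-\theta)\to h$, then $p_n$ converges in distribution to $p(h+Z,\cK,\Sigma)$. When $h=0$ this limit is uniform on $(0,1)$.
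\end{itemize}
\end{theorem}

The theorem is not confined to regression. Semi-algebraic subsets of $\mathbb R^d$ are Chernoff regular at every point (Drton \cite{Dr}), which in finite dimension is Definition \ref{def:tangent}. So, under C4, every closed semi-algebraic hypothesis has an asymptotically valid $p$-value whose limit law is uniform at all null points, singular points included.

\subsection{\textbf{POWER AND EFFICIENCY}}

Write $\Delta(\theta)=\inf_{z\in\cC}|\theta-z|_\Sigma$.

\begin{theorem}\label{th:power}
Let $\cC$ be any nonempty closed set, and assume C4.
\begin{itemize}
\item[(a)] If $n^{1/2}\dist(\theta_n,\cC)\to\infty$, then $p_n\to0$ in probability.
\item[(b)] If $\theta_n=\theta\notin\cC$ and $0<b<\Delta(\theta)$, then
\[
P\bigl\{p_n\le\exp(-\kappa nb^2/2)\bigr\}\to1 .
\]
\item[(c)] In the model $\widehat\theta_n\sim N(\theta,\Sigma/n)$ with $\Sigma$ known, let $p_n^*$ be any $p$-value that is valid over $\cC$ for every $n$. Then $P\{p_n^*\le\exp(-nb^2/2)\}\to0$ for every $b>\Delta(\theta)$.
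\end{itemize}
\end{theorem}

Part (c) is the classical bound of Bahadur \cite{Ba}. In that model, $p_n$ with $\widehat\Sigma_n=\Sigma$ is itself valid for every $n$, by Theorem \ref{th:exact}. Hence its Bahadur efficiency is at least $\kappa$ against every alternative, and $\kappa\to1$ as $k\to\infty$ and $\rho\to0$.

We now return to the regression model.

\begin{theorem}\label{th:reg}
Assume C1--C3, and compute $p_n$ from (\ref{thetahat}), (\ref{vhat}) and (\ref{pn}). For every nonempty closed $\cC$, properties (V) and (R) hold. The convergence in (P) holds at every null $m$ for which $\cC$ has a tangent cone at $Am$. In particular (V), (P) and (R) all hold in Examples \ref{ex:convex}--\ref{ex:comb}.

If moreover $x_i=i/n$ and $Eu_i^2=\sigma^2>0$, then Theorem \ref{th:power}(b) applies to every fixed alternative $m$, with
\[
\Delta(Am)=\sigma^{-1}\inf\{\|m-g\|:\ g\in L^2[0,1],\ Ag\in\cC\}.
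\]
\end{theorem}

So the exponent is governed by the $L^2$ distance from $m$ itself to the null, although the test is built from partial sums. Outside the Gaussian model, validity is claimed only asymptotically and at fixed levels.

\section{\textbf{THE LIMITS OF PIVOTAL TESTING}}\label{sec:limits}

One might hope to make (P) uniform, to add a nonzero local slope, or to dispense with C0. The next theorem rules out each of these in general. Here ``smooth'' means infinitely differentiable on $[0,1]$.

\begin{theorem}\label{th:limits}
Let $x_i=i/n$, let the $u_i$ be independent $N(0,1)$, and fix $\alpha\in(0,1)$. Let $\pi_n(m)$ be the rejection probability of any sequence of tests, possibly randomized.
\begin{itemize}
\item[(a)] In Example \ref{ex:switch}, if $\pi_n(n^{-1/2}g)\to\alpha$ for every smooth $g$ in the null, then the same holds for every smooth $g$. Hence (R) fails whenever $\pi_n\to\alpha$ uniformly over the null functions that satisfy C3.
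\item[(b)] In Example \ref{ex:switch}, let two pieces have the same order and opposite signs, as for U-shape and S-shape. Suppose that $\pi_n(0)\to\alpha$, and that $\limsup_n\pi_n(n^{-1/2}g)\le\alpha$ for every smooth $g$ in the null. Then, for every smooth $g$,
\[
\limsup_n|\pi_n(n^{-1/2}g)-\alpha|\le\tfrac12\bigl(e^{\|g\|^2}-1-\|g\|^2\bigr)^{1/2}.
\]
The right side is $O(\|g\|^2)$ as $\|g\|\to0$.
\item[(c)] Let the null consist of the constant functions with values in the middle-thirds Cantor set. If $\pi_n(m)\to\alpha$ for every null $m$, then (R) fails.
\end{itemize}
\end{theorem}

\section{\textbf{CONCLUSION}}\label{sec:concl}

Under C1--C3, uniform validity, pivotality and root-$n$ consistency are compatible for every closed restriction that has tangent cones. Neither convexity of the null nor identification of the switch points is needed. In the Gaussian limit model the loss of Bahadur efficiency can be made arbitrarily small.

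These results establish what is attainable. We do not claim that the test is competitive at conventional levels: its constants are not optimized, and it assumes exact evaluation of (\ref{T}) and (\ref{J}). By (\ref{size}) below, its local power has zero slope even when the null is convex, a case to which Theorem \ref{th:limits}(b) does not apply. Finally, when some $I_{ij}$ vanishes, the test still rejects at level $\alpha_j$ with a conditional probability between $\alpha_j/2$ and $3\alpha_j/2$. Perlman and Wu \cite{PW} criticize behaviour of this kind. Some of it is inherent in (P), which demands rejection with probability $\alpha$ even at functions that satisfy the restriction strictly.

\section{\textbf{APPENDIX A}}

\subsection{\textbf{PROOF OF THEOREM \ref{th:exact}}}

For $a,b\in\{0,1\}$,
\[
|q_j(a,b)|\le t_j^k+kt_j^{k-1}+\binom k2(2t_j)^{k-2}\le\frac{k^2}{2}(2t_j)^{k-2}=\frac{\alpha_j}2 ,
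\]
because $t_j^2+kt_j\le k$. Hence $0<\mu_j\le1$. If $I_{1j}=\dots=I_{kj}=1$, then $\varphi_j=1$. Otherwise $\alpha_j/2\le\varphi_j\le3\alpha_j/2<1$.

By Lemma \ref{lem:J}(a), $I_{ij}$ decreases in $j$. So either $\varphi_{j+1}=\varphi_j=1$, or
\[
\varphi_{j+1}\le3\alpha_{j+1}/2\le\alpha_j/2\le\varphi_j .
\]
Also $J_j\le t_j$ once $c_j\ge T$. Therefore, almost surely, $I_{1j}=0$ for large $j$, and $\varphi_j\to0$. This proves the first assertion.

The variables $Y_i-k^{-1/2}\theta$ are jointly Gaussian and centred. Each has covariance $k^{-1}\Sigma+(1-k^{-1})\Sigma=\Sigma$, and the cross-covariances are $k^{-1}\Sigma-k^{-1}\Sigma=0$. Thus $I_{1j},\dots,I_{kj}$ are independent Bernoulli variables with a common mean $\pi_j$, and
\begin{equation}\label{size}
P(p\le\alpha_j)=E\varphi_j=\alpha_j+\mu_j\{\pi_j^k-q_j(\pi_j,\pi_j)\}.
\end{equation}
By Taylor's formula, for some $\xi$ between $\pi_j$ and $t_j$,
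\[
\pi_j^k-q_j(\pi_j,\pi_j)=-\binom k2\bigl\{(2t_j)^{k-2}-\xi^{k-2}\bigr\}(\pi_j-t_j)^2 .
\]
Lemma \ref{lem:J}(b) gives $\pi_j\le2t_j$, so this is nonpositive. If $D-\theta$ is a cone, Lemma \ref{lem:J}(c) gives $\pi_j=t_j$, so it is zero. The theorem follows because $\alpha\mapsto P(p\le\alpha)$ is linear between consecutive $\alpha_j$. \hfill$\blacksquare$

\subsection{\textbf{PROOF OF THEOREM \ref{th:null}}}

By interpolation it is enough to consider $\alpha=\alpha_j$. For nonrandom $y$, let $\Gamma(y,D,\Sigma)=P\{p(y,D,\Sigma)\le\alpha_j\}$. With $J_{ij}=J_j(Y_i,k^{-1/2}D)$,
\[
\Gamma(y,D,\Sigma)=\alpha_j+\mu_jE\Bigl[\prod_iJ_{ij}-q_j(J_{1j},J_{2j})\Bigr].
\]
A common translation of $y$ and $D$ leaves $T$ and $T'$ unchanged, and hence also $\Gamma$.

Let $y_n\to y$, $\Sigma_n\to\Sigma$ and $0\in D_n$. We claim that
\begin{equation}\label{cont1}
\Gamma(y_n,D_n,\Sigma_n)-\Gamma(y,D_n,\Sigma)\to0 .
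\end{equation}
The operators $\Sigma_n^{1/2}$ converge to $\Sigma^{1/2}$ in operator norm, and their Hilbert--Schmidt norms converge. So they converge in Hilbert--Schmidt norm. Represent each auxiliary Gaussian variable as $\sum_l\xi_l\Sigma_n^{1/2}e_l$, where $(e_l)$ is an orthonormal basis and the $\xi_l$ are independent $N(0,1)$. These variables then converge in mean square to their counterparts for $\Sigma$.

Apply Lemma \ref{lem:T}(a) to the sets $k^{-1/2}D_n$ and $\rho k^{-1/2}D_n$. It shows that each statistic $T$ or $T'$ in the first term of (\ref{cont1}) differs by $o_p(1)$ from its counterpart in the second. The thresholds $c_j$ converge, and $\chi$ and $\psi$ are bounded and Lipschitz. So (\ref{cont1}) follows by bounded convergence. In the same way, Lemma \ref{lem:T}(b) and $a\cK=\cK$ give
\begin{equation}\label{cont2}
\Gamma\bigl(y,n^{1/2}(\cC-\theta),\Sigma\bigr)\to\Gamma(y,\cK,\Sigma)
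\end{equation}
when $\cK$ is the tangent cone at $\theta$.

By Skorokhod's representation we may assume that $Z_n=n^{1/2}(\widehat\theta_n-\theta_n)\to Z$ and $\widehat\Sigma_n\to\Sigma$ almost surely. For (a), take $D_n=n^{1/2}(\cC-\theta_n)$. By (\ref{cont1}) and Theorem \ref{th:exact},
\[
P(p_n\le\alpha_j)=E\Gamma(Z_n,D_n,\widehat\Sigma_n)=E\Gamma(Z,D_n,\Sigma)+o(1)\le\alpha_j+o(1).
\]
For (b), translate by $n^{1/2}\theta$ instead. Then (\ref{cont1}) and (\ref{cont2}) give $P(p_n\le\alpha_j)\to E\Gamma(h+Z,\cK,\Sigma)$. For $h=0$ the limit is $\alpha_j$, by Theorem \ref{th:exact}. \hfill$\blacksquare$

\subsection{\textbf{PROOF OF THEOREM \ref{th:power}}}

Let $a_n=(n/k)^{1/2}$. Step 1 gives $Y_i=a_n\theta_n+O_p(1)$. Write $T_i=T(Y_i,a_n\cC)$, computed with $\widehat\Sigma_n$, and note that $\tr\widehat\Sigma_n=O_p(1)$. Since $\varphi_j=1$ when all the $I_{ij}$ equal one,
\begin{equation}\label{lower}
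P(p_n\le\alpha_j)\ge E\prod_{i=1}^kJ_j(Y_i,a_n\cC).
\end{equation}

(a) Here $\dist(Y_i,a_n\cC)\to\infty$ in probability, and so $T_i\to\infty$ in probability by Lemma \ref{lem:G}(a). By Lemma \ref{lem:J}(d), the right side of (\ref{lower}) tends to one for each $j$.

(b) Take $b<b'<b''<\Delta(\theta)$. Lemma \ref{lem:T}(c) implies that $T_i\ge b''a_n$ with probability tending to one. Let $j_n$ be the largest $j$ such that $\beta\{2\log(2/t_j)\}^{1/2}\le b'a_n$. Then $T_i\ge c_{j_n}+1$ with probability tending to one. Lemma \ref{lem:J}(d) and (\ref{lower}) give $P(p_n\le\alpha_{j_n})\to1$. Finally,
\[
-2\log\alpha_{j_n}\sim(k-2)\,b'^2a_n^2/\beta^2=\kappa nb'^2 .
\]

(c) Choose $z\in\cC$ with $|\theta-z|_\Sigma<b$. By the Neyman--Pearson lemma, the probability in question is at most $\Phi(n^{1/2}|\theta-z|_\Sigma-\zeta_n)$, where $\Phi$ is the standard normal distribution function and $\Phi(-\zeta_n)=\exp(-nb^2/2)$. Since $\zeta_n\sim bn^{1/2}$, this tends to zero. \hfill$\blacksquare$

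\subsection{\textbf{PROOF OF THEOREM \ref{th:reg}}}

Suppose that (V), (R) or the asserted part of (P) fails. Then it fails by a fixed margin along a subsequence of distributions in $\cP_n$. By Lemma \ref{lem:reg}, C4 holds along a further subsequence. This contradicts Theorem \ref{th:null}(a), Theorem \ref{th:power}(a) or Theorem \ref{th:null}(b), respectively. Passing to $L$ identical copies of $\widehat\theta_n$ preserves C4, so products are covered as well. The statement about the examples follows from Proposition \ref{prop:C0}.

If $x_i=i/n$ and $Eu_i^2=\sigma^2$, the function $v_n$ in the proof of Lemma \ref{lem:reg} converges to $\sigma^2x$. So C4 holds along the whole sequence, with the covariance of $\sigma$ times Brownian motion. For this covariance, $|F|_\Sigma=\|f\|/\sigma$ if $F=Af$ with $f\in L^2[0,1]$, and $|F|_\Sigma=\infty$ otherwise. This gives the formula for $\Delta$. \hfill$\blacksquare$

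\subsection{\textbf{PROOF OF THEOREM \ref{th:limits}}}

Let $E_0$ denote expectation under $m=0$, and let $\phi_n$ be the test. Put $S_n(g)=n^{-1/2}\sum_ig(x_i)y_i$ and $\sigma_n^2(g)=n^{-1}\sum_ig(x_i)^2$. Then
\begin{equation}\label{LR}
\pi_n(n^{-1/2}g)=E_0[\phi_nL_n(g)],\qquad L_n(g)=\exp\{S_n(g)-\sigma_n^2(g)/2\}.
\end{equation}
For a piece $l$ in Example \ref{ex:switch}, let $\mathcal S_l$ be the convex cone of smooth $g$ with $d_lg^{(r_l)}\ge0$ on $[0,1]$. It lies in the null, because the other pieces may be empty. Every smooth $g$ is the difference of two members of $\mathcal S_l$, namely $g+cd_lx^{r_l}$ and $cd_lx^{r_l}$ for large $c$.

(a) Write $g=g_1-g_2$ with $g_1,g_2\in\mathcal S_1$. By (\ref{LR}), the functions $(z_1,z_2)\mapsto\pi_n(n^{-1/2}(z_1g_1+z_2g_2))$ extend to entire functions on $\mathbb C^2$ that are locally bounded uniformly in $n$. By Montel's theorem they form a normal family. Every limit equals $\alpha$ on $(0,\infty)^2$, and hence everywhere. Now take $(z_1,z_2)=(1,-1)$.

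For the second assertion, take $g(x)=\sin\lambda x$ with $\lambda>2\pi N$. Some piece has length at least $1/N$, so $\dist(Ag,\cC)>0$. Since $\cC$ is a cone, the alternative $bn^{-1/2}g$ is at distance $bn^{-1/2}\dist(Ag,\cC)$. The power against it tends to $\alpha$ for every $b$, and therefore also along some $b_n\to\infty$.

(b) The variable $L_n-1-S_n$ has mean zero and variance $e^{\sigma_n^2}-1-\sigma_n^2$. Since $|\phi_n-\frac12|\le\frac12$,
\begin{equation}\label{second}
\bigl|\pi_n(n^{-1/2}g)-\pi_n(0)-E_0[\phi_nS_n(g)]\bigr|\le\tfrac12\bigl(e^{\sigma_n^2(g)}-1-\sigma_n^2(g)\bigr)^{1/2}.
\end{equation}
By assumption there is an $l$ for which both $\mathcal S_l$ and $-\mathcal S_l$ lie in the null. For $g\in\mathcal S_l$, apply (\ref{second}) to $\pm\varepsilon g$. This gives $\varepsilon\limsup_n|E_0[\phi_nS_n(g)]|=O(\varepsilon^2)$ as $\varepsilon\downarrow0$, so $E_0[\phi_nS_n(g)]\to0$. By linearity the same holds for every smooth $g$. Now use (\ref{second}) again, together with $\sigma_n^2(g)\to\|g\|^2$.

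(c) Identify constant functions with their values, and let $\nu$ be the Cantor measure. By bounded convergence, $\int|\pi_n-\alpha|\,d\nu\to0$. Fix a positive integer $b$ and take $n=b^29^j$. By self-similarity, the $j$th stage of the construction of the Cantor set contains an interval $[a_j,a_j+3^{-j}]$ such that
\[
f_j(z)=\pi_n(a_j+3^{-j}z)-\alpha\quad\text{satisfies}\quad\int|f_j|\,d\nu\to0 .
\]
As in (\ref{LR}), $f_j$ extends to an entire function, with $|f_j(z)|\le1+\exp(b^2|z|^2/2)$. Every limit of this normal family vanishes on the Cantor set, and hence everywhere. Thus $f_j(1/2)\to0$. The alternative $a_j+3^{-j}/2$ is at distance $\|A1\|\,bn^{-1/2}/6$ from the null. Since $b$ is arbitrary, a diagonal argument shows that (R) fails. \hfill$\blacksquare$

\subsection{\textbf{PROOF OF PROPOSITION \ref{prop:C0}}}

\emph{Example \ref{ex:convex}.} The convex sets $a(\cC-\theta)$ increase with $a$. The closure $\cK$ of their union therefore satisfies (i). It is closed and convex, hence weakly closed, which gives (ii).

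\emph{Example \ref{ex:switch}.} Let $F_n\in\cC_{s^n}$ converge to $F$. Along a subsequence, $s^n\to s$. Testing against smooth nonnegative functions with compact support in $(s_{l-1},s_l)$ shows that $F\in\cC_s$. So $\cC$ is closed.

Fix $\theta\in\cC$. When $\theta\in\cC_s$, let $\cK_s$ be the tangent cone at $\theta$ of the closed convex cone $\cC_s$. Let $\cK$ be the union of these $\cK_s$. Then (i) holds by the convex case.

For (ii), let $F_n\in\cC_{s^n}$, and let $z_n=a_n(F_n-\theta)$ converge weakly to $z$. We may assume that $s^n\to s$. Since $z_n$ is bounded, $F_n\to\theta$, and so $\theta\in\cC_s$. We show that $z\in\cK_s$. By the bipolar theorem it suffices to prove $\langle v,z\rangle\ge0$ whenever $\langle v,\cdot\rangle\ge0$ on $\cC_s$ and $\langle v,\theta\rangle=0$. Since $\cC_s$ is a product over the pieces, we may suppose that $v$ is supported in one piece $(a,b)$. Write $r=r_l+1$ for that piece. By symmetry we may take $d_l=1$.

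Define
\[
\omega(x)=\int_x^b\frac{(x'-x)^{r-1}}{(r-1)!}\,v(x')\,dx',\qquad a\le x\le b .
\]
Truncated powers satisfy the constraint, so $\omega\ge0$. Polynomials of degree below $r$ satisfy it with either sign, so $v$ is orthogonal to them. Hence $\omega,\dots,\omega^{(r-1)}$ vanish at both $a$ and $b$, and $v=(-1)^r\omega^{(r)}$.

Let $\eta_\delta$ be a smooth function with values in $[0,1]$ that vanishes within $\delta$ of the endpoints, equals one beyond $2\delta$, and satisfies $\eta_\delta^{(i)}=O(\delta^{-i})$. Put $v_\delta=(-1)^r(\eta_\delta\omega)^{(r)}$. On each end interval of length $2\delta$, the $L^2$ norm of $\omega^{(r-i)}$ is at most $(2\delta)^i$ times that of $v$. Leibniz's rule then gives $v_\delta\to v$ in $L^2$.

If $F^{(r)}$ is a nonnegative measure near the support of $\eta_\delta$, mollification gives
\[
\langle v_\delta,F\rangle=\int\eta_\delta\,\omega\,dF^{(r)}\ge0 .
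\]
For $F=\theta$ the left side tends to $\langle v,\theta\rangle=0$. By Fatou's lemma, $\int_{(a,b)}\omega\,d\theta^{(r)}=0$, and therefore $\langle v_\delta,\theta\rangle=0$ for every $\delta$. For large $n$ the support of $\eta_\delta$ lies inside the $l$th piece of $s^n$. Hence $\langle v_\delta,z_n\rangle=a_n\langle v_\delta,F_n\rangle\ge0$. Let $n\to\infty$ and then $\delta\to0$.

\emph{Example \ref{ex:transf}.} The class $\mathcal M=\{g:\Lambda\circ g\in\mathcal G\}$ is compact in $H^1$, so $\cC$ is closed. Fix $m\in\mathcal M$ and put
\[
\ell_g=\frac{\Lambda\circ g-\Lambda\circ m}{\Lambda'\circ m},\qquad g\in\mathcal M .
\]
The set $\mathcal L$ of these functions is convex, is compact in $H^1$, and contains $0$. By Taylor's formula there is a constant $K$ such that, pointwise,
\begin{equation}\label{taylor}
|\ell_g-(g-m)|\le K\min\{(g-m)^2,\ell_g^2\}.
\end{equation}
Let $f$ range over a compact subset of $H^1$. Since $A$ is injective, $\|Af\|\to0$ forces $f\to0$ in $H^1$. The interpolation inequality $\|f\|^2\le K\|Af\|(\|Af\|+\|f'\|)$ then gives $\|f\|^2=o(\|Af\|)$.

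Apply this to $f=g-m$ and to $f=\ell_g$. By (\ref{taylor}), if either $a_nA(g_n-m)$ or $a_nA\ell_{g_n}$ is bounded, their difference tends to zero in norm. So the tangent cone of the convex set $A\mathcal L$ at $0$ is also the tangent cone of $\cC$ at $Am$.

\emph{Example \ref{ex:comb}.} For a product, take the product of the tangent cones. For a union, take the union of the tangent cones of those sets that contain $\theta$. The remaining sets are at a positive distance from $\theta$, so they contribute no bounded sequences. \hfill$\blacksquare$

\section{\textbf{APPENDIX B}}

We use the Gaussian concentration inequality in the following form (Bogachev \cite{Bo}, Chapter 4). If $f$ is measurable and $|f(z+h)-f(z)|\le|h|_\Sigma$ for all $z$ and $h$, then $P\{f(W)>Ef(W)+u\}\le e^{-u^2/2}$ for $u>0$.

\begin{lemma}\label{lem:G}
\begin{itemize}
\item[(a)] The function $G$ is convex and continuous. It satisfies $0\le G(z)\le\|z\|^2$ and $\|z\|\le\tau^{1/2}G(z)+G(z)^{1/2}$.
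\item[(b)] $P\{G(\beta W)>c_j\}\le t_j/2$.
\item[(c)] For all $y$ and $D$, we have $T'\le\rho T+(1-\rho)G(\beta W)$. Consequently $P(T'>T\vee c_j)\le t_j/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The expression minimized in (\ref{G}) is jointly convex, so $G$ is convex. Taking $v=0$ gives the upper bound, and a locally bounded convex function is continuous. The last inequality follows from $\|z\|\le\tau^{1/2}\|v\|+\|z-\Sigma^{1/2}v\|$.

(b) We have $|G(z+h)-G(z)|\le|h|_\Sigma$ and $EG(\beta W)\le\beta^2\tau$. Apply the concentration inequality to $f(z)=G(\beta z)/\beta$.

(c) Note that $(1-\rho^2)^{1/2}=(1-\rho)\beta$. For $z\in D$, convexity gives
\[
T'\le G\bigl(\rho(y-z)+(1-\rho)\beta W\bigr)\le\rho G(y-z)+(1-\rho)G(\beta W).
\]
Take the infimum over $z$. If $T'>T$, the resulting bound implies $G(\beta W)\ge T'$, and (b) applies.
\end{proof}

\begin{lemma}\label{lem:J}
Let $D$ be any nonempty set.
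\begin{itemize}
\item[(a)] $1\ge J_j\ge J_{j+1}\ge0$, and $J_j\le t_j$ when $T\le c_j$.
\item[(b)] If $\theta\in D$, then $EJ_j(\theta+Z,D)\le2t_j$.
\item[(c)] If $D-\theta$ is a cone, then $EJ_j(\theta+Z,D)=t_j$.
\item[(d)] If $T\ge c_j+1$ and $T>(1-\rho)^{-1}$, then $J_j\ge1-2\beta^2\tau/\{T-(1-\rho)^{-1}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Denote the expectation in (\ref{J}) by $\gamma_j$. Its integrand is positive only if $T>T'$, and negative only if $T'>T\vee c_j$. So Lemma \ref{lem:G}(c) gives
\begin{equation}\label{gamma}
-t_j/2\le\gamma_j\le\chi(T-c_j).
\end{equation}

(a) All the claims except monotonicity follow from (\ref{gamma}). Put $\eta=1-\chi(T-c_{j+1})$, so that $1-\gamma_{j+1}\ge\eta$. The difference
\[
\chi\bigl((T\vee T')-c_j\bigr)-\chi\bigl((T\vee T')-c_{j+1}\bigr)
\]
lies in $[0,\eta]$ and vanishes unless $T\vee T'>c_j$. Hence $\gamma_j-\gamma_{j+1}\ge-\eta t_j/2$. It follows that
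\[
J_j-J_{j+1}=(t_j-t_{j+1})(1-\gamma_{j+1})+(1-t_j)(\gamma_j-\gamma_{j+1})\ge\eta\bigl(\tfrac34t_j-\tfrac12t_j\bigr)\ge0 .
\]

(b) Here $T\le G(Z)\le G(\beta Z)$, since $G$ is convex and $G(0)=0$. By (\ref{gamma}) and Lemma \ref{lem:G}(b), $EJ_j\le t_j+P(T>c_j)\le3t_j/2$.

(c) Put $\cK=D-\theta$ and $Z'=\rho Z+(1-\rho^2)^{1/2}W$. Then $T=T(Z,\cK)$ and $T'=T(Z',\rho\cK)=T(Z',\cK)$. The pair $(Z,Z')$ is exchangeable, and the integrand in (\ref{J}) is bounded and antisymmetric in $(T,T')$. So its mean is zero.

(d) The factor $\chi$ equals one. If $G(\beta W)\le T-(1-\rho)^{-1}$, then Lemma \ref{lem:G}(c) gives $T-T'\ge1$, so the factor $\psi$ equals one as well. Now use $J_j\ge\gamma_j$, Markov's inequality and $EG(\beta W)\le\beta^2\tau$.
\end{proof}

\begin{lemma}\label{lem:T}
Let $\Sigma_n\to\Sigma$ and $a_n\to\infty$. Write $T_n$ for the statistic $T$ computed with $\Sigma_n$.
\begin{itemize}
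\item[(a)] If $y_n\to y$ and $0\in D_n$, then $T_n(y_n,D_n)-T(y,D_n)\to0$.
\item[(b)] If $\cC$ has tangent cone $\cK$ at $\theta$, then $T(y,a_n(\cC-\theta))\to T(y,\cK)$ for every $y$.
\item[(c)] If $\cC$ is closed and $y_n$ is bounded, then $\liminf_na_n^{-1}T_n(a_n\theta+y_n,a_n\cC)\ge\Delta(\theta)$ for every $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both statistics are infima over $(z,v)\in D_n\times\cH$, and both are bounded because $0\in D_n$. At a near minimizer of either one, $\|v\|$ and the norm of the residual in (\ref{G}) are therefore bounded. Using the same pair in the other problem changes the residual by at most $\|y_n-y\|+\|\Sigma_n^{1/2}-\Sigma^{1/2}\|\,\|v\|$, which tends to zero.

(b) Definition \ref{def:tangent}(i) and the continuity of $G$ show that the upper limit is at most $T(y,\cK)$. Near minimizers are bounded by Lemma \ref{lem:G}(a), and their weak limit points lie in $\cK$ by Definition \ref{def:tangent}(ii). The bound on the lower limit follows because $G$ is weakly lower semicontinuous.

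(c) Suppose that the statistic is below $ba_n$ along a subsequence, with $b<\infty$. Then there are $z_n\in\cC$ and $v_n\in\cH$ such that
\[
a_n\|v_n\|+\bigl\|a_n(\theta-z_n-\Sigma_n^{1/2}v_n)+y_n\bigr\|^2\le ba_n .
\]
So $\|v_n\|\le b$ and $\theta-z_n-\Sigma_n^{1/2}v_n\to0$. Along a further subsequence, $v_n$ converges weakly to some $v$ with $\|v\|\le b$. Since $\Sigma^{1/2}$ is compact, $z_n\to\theta-\Sigma^{1/2}v$ in norm. This limit lies in $\cC$, and so $\Delta(\theta)\le b$.
\end{proof}

\begin{lemma}\label{lem:reg}
Assume C1, and take any sequence of distributions in $\cP_n$, with regression functions $m_n$. Every subsequence has a further subsequence along which the estimators (\ref{thetahat}) and (\ref{vhat}) satisfy C4 with $\theta_n=Am_n$.
\end{lemma}

\begin{proof}
Put $\epsilon_n=n^{1/2}\max_iw_i$. By C1, $\epsilon_n\to0$ and
\begin{equation}\label{lyap}
\sum_in^2w_i^4\le\epsilon_n^2\,n\sum_iw_i^2\to0 .
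\end{equation}
By C3, $n^{1/2}\sup_x|E\widehat\theta_n(x)-Am_n(x)|\le2B\epsilon_n$. It therefore suffices to study $Z_n(x)=n^{1/2}\sum_{x_i\le x}w_iu_i$. Its covariance operator $\Sigma_n$ has kernel $v_n(x\wedge x')$, where $v_n(x)=n\sum_{x_i\le x}w_i^2Eu_i^2$.

The functions $v_n$ are nondecreasing and uniformly bounded. By Helly's theorem, $v_n\to v$ almost everywhere along a subsequence. Let $\Sigma$ have kernel $v(x\wedge x')$. The kernels converge in $L^2$ and the traces $\int v_n$ converge, so $\Sigma_n\to\Sigma$.

For $f\in\cH$ we have $\langle Z_n,f\rangle=n^{1/2}\sum_iw_iu_i\int_{x_i}^1f$. By (\ref{lyap}) and Lyapunov's theorem, this converges in distribution to $N(0,\langle\Sigma f,f\rangle)$. For an orthonormal basis $(e_l)$ and every $L$, convergence of the traces gives
\[
\sum_{l>L}E\langle Z_n,e_l\rangle^2\to\sum_{l>L}\langle\Sigma e_l,e_l\rangle .
\]
The right side tends to zero as $L\to\infty$. Hence $Z_n$ is tight and converges in distribution to $N(0,\Sigma)$.

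For the variance estimator, note that
\[
E(y_i-y_{i-1})(y_i-y_{i+1})=Eu_i^2+\{m_n(x_i)-m_n(x_{i-1})\}\{m_n(x_i)-m_n(x_{i+1})\}.
\]
The absolute values of the last products sum to at most $B^2$. Allowing for the two omitted end terms, $\sup_x|E\widetilde v_n(x)-v_n(x)|=O(\epsilon_n^2)$.

Split the summands of $\widetilde v_n$ according to $i$ modulo $3$. Within each class they are independent, with variances $O(n^2w_i^4)$. Kolmogorov's inequality and (\ref{lyap}) then give $\sup|\widetilde v_n-v_n|\to0$ in probability. Since $v_n$ is nonnegative and nondecreasing, $\sup|\widehat v_n-v_n|\le\sup|\widetilde v_n-v_n|$. Therefore $\widehat\Sigma_n\to\Sigma$ in probability.
\end{proof}

\end{document}
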